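# Second-Order Accurate Residual Randomization for High-Dimensional Linear Models without Tail Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a residual randomization procedure for a linear model with $n$ observations, $p$ covariates and $s$ nonzero coefficients. Let $r_n=s\log(np)/\sqrt n$. For sub-Weibull data, Wang, Lee, Toulis and Kolar (2021) bounded the Wasserstein distance between the oracle and attainable randomization distributions by a multiple of $(1+|a^\top\Sigma^{-1}|_1)r_n$, where $a$ is the contrast and $\Sigma$ the covariance of the covariates. We remove the factor $|a^\top\Sigma^{-1}|_1$, require only two covariate moments, and show that the rate $r_n$ is optimal. For a smoothed two-sided statistic the rate improves to $r_n^2$. The size of the resulting test is within $O(r_n^2)$ of its nominal level for every sign symmetric, exchangeable or cluster exchangeable error distribution, with no moment or independence assumption on the errors. Under Gaussian errors the test can be made nearly efficient, and no nearly efficient test has a size error of smaller order.

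## 1. Introduction

Inference on a sparse linear model with $p>n$ usually starts from the debiased Lasso (Zhang & Zhang, 2014; van de Geer et al., 2014; Javanmard & Montanari, 2014). For light-tailed data its standardized bias is of order $r_n$, so it is asymptotically normal when $r_n\to0$. Zhang & Cheng (2017) and Dezeure et al. (2017) bootstrapped it to test many coefficients at once.

Heavy tails make this theory more demanding. Voltarelli & Oliveira (2026) recently proved asymptotic normality under finitely many moments. They need more than four covariate moments, more than two error moments, and an $\ell_1$ bound on a row of $\Sigma^{-1}$. They also need $s=o(n^{1/2-b}/\log p)$, where $b>0$ depends on the moments available.

Residual randomization instead uses an invariance of the errors (Freedman & Lane, 1983; Toulis, 2019). The exact tests of Lei & Bickel (2021) and Wen et al. (2022) require $p<n$, and the partial null test of Guo & Toulis (2023) projects out all nuisance covariates. The work closest to ours is Wang et al. (2021), who allow $p\gg n$. They compare an *oracle* randomization distribution $F_t$, which uses the true errors, with an *attainable* one $F_{\hat t}$, which uses Lasso residuals. For sub-Weibull covariates and errors, their Theorem 1 gives, with probability $1-O(1/n)$,

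$$
d_1(F_t,F_{\hat t})\lesssim \lambda_{\min}^{-1}\big(1+|a^\top\Sigma^{-1}|_1\big)\,r_n. \tag{1}
$$

Here $d_1$ is the Wasserstein-1 distance and $\lambda_{\min}$ is the least eigenvalue of $\Sigma$. The factor $|a^\top\Sigma^{-1}|_1$ can be of order $\sqrt p$ even when $\Sigma$ is well conditioned. Also, (1) alone gives no rate for the size of the test.

Faster rates are known in other settings. First-order errors cancel in symmetric intervals (Hall, 1988). Chatterjee & Lahiri (2013) obtained higher-order accuracy for the adaptive Lasso under a beta-min condition. The HulC of Kuchibhotla et al. (2021) has a relative coverage error that is quadratic in the median bias of an estimator, but its intervals are longer than Wald intervals.

### 1.1 Contributions

We modify the procedure of Wang et al. (2021) and prove the following.

- **Wasserstein distance (Theorem 1).** The bound (1) holds without $|a^\top\Sigma^{-1}|_1$ and without sub-Weibull tails. For our two-sided statistic, the rate is $r_n^2$ when the conditional error variances are bounded.
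- **Size (Theorem 2).** The size error is $O(r_n^2)$, with a constant that does not depend on the error distribution. The result covers up to $p$ simultaneous hypotheses. For fixed $s$, the rate is $n^{-1}$ up to logarithms.
- **Power (Theorems 3 and 4).** Suppose the errors are i.i.d., and either symmetric with two moments or arbitrary with three. If the covariates have bounded kurtosis, the local power can be brought arbitrarily close to that of the debiased Lasso.
- **Optimality (Theorem 5).** When $p\ge n^3$, the rate $r_n$ for $d_1(F_t,F_{\hat t})$ cannot be improved. Nor can the rate $r_n^2$ for the size error of a nearly efficient test.

The main tool is a stability inequality for randomization tests (Lemma 3), which involves no normal approximation. The procedure needs neither $s$ nor the error scale.

## 2. Methodology

### 2.1 Setup

We observe $Y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has rows $X_{i,:}$ and columns $X_{:,v}$, and $n,p\ge2$. The support of $\beta$ lies in a set $S$ of size $s\ge1$. We test

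$$
H_0:A^\top\beta=a_0,
$$

where $A\in\mathbb R^{p\times q}$ has nonzero columns and $q\le p$. When $q=1$ we write $a$ for $A$. Put $\ell=\log(np)$, let $e_v$ be the $v$th standard basis vector, and let $N$ be standard normal. Unless stated otherwise, $C$ is an absolute constant that may change between lines.

### 2.2 Invariances

**Sign symmetry.** Given $X$, $G\varepsilon\overset d=\varepsilon$ for every diagonal matrix $G$ with entries $\pm1$. The magnitudes $|\varepsilon_i|$ may depend arbitrarily on $X$ and on one another.

**Cluster exchangeability.** The observations form fixed clusters, each of size at least two. Given $X$, the law of $\varepsilon$ is invariant under permutations within clusters. **Exchangeability** is the case of one cluster.

The second invariance reduces to the first. Fix at least $n/3$ disjoint pairs, each within a cluster, and replace the two rows of $(X,Y)$ in each pair by their difference divided by $\sqrt2$. Swapping a pair changes the sign of its differenced error, so the new errors are sign symmetric. We therefore work with sign symmetry, and $n$ denotes the number of rows after any differencing. Theorem 4 treats a version that uses all permutations.

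### 2.3 The Test

Split the rows into a pilot sample $(X^{(0)},Y^{(0)})$ of size $n_0=\gamma n\le n/2$ and a test sample $(X^{(1)},Y^{(1)})$ of size $n_1=n-n_0$. Besides $\gamma$, the tuning constants are $L\ge1$ and $\eta\in(0,1]$. Define

$$
\omega_v^2=1+\frac{|X^{(0)}_{:,v}|_2^2}{n_0}+\frac{|X^{(1)}_{:,v}|_2^2}{n_1},\qquad \|b\|_\omega=\sum_v\omega_v|b_v|.
$$

Then $|X^{(k)}b|_2\le\sqrt{n_k}\,\|b\|_\omega$ for $k=0,1$.

**Weights.** Given a sample $k$ and a contrast $a\neq0$, maximize $\theta$ over $(\theta,w)\in\mathbb R\times\mathbb R^{n_k}$ subject to

$$
|w|_\infty\le L,\qquad |w|_2^2\le n_k,\qquad \Big|\frac{w^\top X^{(k)}_{:,v}}{n_k}-\theta a_v\Big|\le 9L\omega_v\sqrt{\frac{\ell}{n_k}}\quad\text{for all }v. \tag{2}
$$

The maximum is finite and positive. The vector $w/\theta$ replaces $XM^\top a$ in Wang et al. (2021). Program (2) is a variant of those of Javanmard & Montanari (2014) and Athey et al. (2018), which avoid sparsity of $\Sigma^{-1}$ for sub-Gaussian designs. Scaling by empirical column norms is also central to Voltarelli & Oliveira (2026).

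**Pilot estimate.** Let $(\theta^0_v,w^0_v)$ solve (2) with $k=0$, $a=e_v$ and $L=1$. Put $\lambda=9\sqrt{\ell/n_0}$. Let $(\hat\beta,\hat\sigma)$ minimize $\|b\|_\omega+\varsigma/2$ over $(b,\varsigma)$ subject to

$$
\max_v\frac{|w_v^{0\top}(Y^{(0)}-X^{(0)}b)|}{n_0}\le\lambda\varsigma,\qquad \frac{|Y^{(0)}-X^{(0)}b|_2}{\sqrt{n_0}}\le\varsigma. \tag{3}
$$

This is a version of the self-tuned instrumental variables estimator of Gautier & Tsybakov (2012), with bounded instruments built from the design. Both programs are convex, and ties are broken by a fixed measurable rule.

**Randomization distributions.** Let $(\theta_j,w_j)$ solve (2) with $k=1$ and $a=A_{:,j}$, and let $W$ have columns $w_j$. With $\hat\varepsilon=Y^{(1)}-X^{(1)}\hat\beta$, set

$$
\hat\mu_j=A_{:,j}^\top\hat\beta+\frac{w_j^\top\hat\varepsilon}{n_1\theta_j},\qquad T_j=\sqrt{n_1}\,\theta_j(\hat\mu_j-a_{0j}).
$$

Write $h=\hat\beta-\beta$ and $Z(e)=W^\top e/\sqrt{n_1}$, and define

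$$
B_j=\sqrt{n_1}\,\big(\theta_jA_{:,j}-X^{(1)\top}w_j/n_1\big)^\top h,\qquad \Delta(G)=-Z(GX^{(1)}h).
$$

Let $Q$ be the uniform law on $n_1\times n_1$ diagonal sign matrices. The oracle and attainable statistics are

$$
t(G)=Z(G\varepsilon^{(1)})+B,\qquad \hat t(G)=Z(G\hat\varepsilon)=Z(G\varepsilon^{(1)})+\Delta(G).
$$

Under $H_0$ we have $T=t(I)$. For $q=1$, let $F_t$ and $F_{\hat t}$ be the laws of $t(G)/\theta$ and $\hat t(G)/\theta$ under $Q$. These are the distributions in (1), formed from our weights and pilot estimate.

**The $p$-value.** Let $\tau=\eta\hat\sigma$, or $\tau=\eta$ if $\hat\sigma=0$. Define

$$
m(x)=\tau\log\sum_{j=1}^q2\cosh(x_j/\tau),\qquad\text{so that}\quad 0\le m(x)-|x|_\infty\le\tau\log(2q).
$$

Draw an independent $\xi$ with distribution function $\Lambda(x)=1/(1+e^{-x})$, and return

$$
\pi=\mathbb E_Q\,\Lambda\Big(\frac{m(\hat t(G))-m(T)}{\tau}-\xi\Big). \tag{4}
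$$

Thus $\pi$ compares $m(T)+\tau\xi$ with the law of $m(\hat t(G))+\tau\xi'$, where $\xi'$ is an independent copy of $\xi$. The smooth maximum is familiar from Chernozhukov et al. (2013), and logistic randomization from Tian & Taylor (2018). For $q=1$, let $\bar F_t$ and $\bar F_{\hat t}$ be the laws of $(m(t(G))+\tau\xi')/\theta$ and $(m(\hat t(G))+\tau\xi')/\theta$ given the data. These are the two-sided oracle and attainable distributions.

### 2.4 Confidence Intervals

Let $\hat c$ be the $1-\alpha$ quantile of $m(\hat t(G))+\tau\xi'$. It does not depend on $a_0$. The values $a_0$ with $\pi>\alpha$ form the convex set $\{a_0:m(T)<\hat c-\tau\xi\}$. This set lies in the box

$$
|a_{0j}-\hat\mu_j|\le\frac{(\hat c-\tau\xi)_+}{\theta_j\sqrt{n_1}},\qquad j=1,\dots,q. \tag{5}
$$

## 3. Main Results

Proofs are in the supplement. We begin with the two assumptions.

**Condition 1 (Covariates).** The rows of $X$ are i.i.d. with mean zero and covariance $\Sigma$, where $\max_v\Sigma_{vv}\le1$. For some $\kappa\ge1$,

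$$
\mathbb E|X_{i,:}u|\ge|u|_\infty/\kappa\quad\text{for all }u\in\mathbb R^p.
$$

**Condition 2 (Errors).** The errors are sign symmetric, possibly after the differencing of Section 2.2.

We measure a contrast by $\|a\|_*=\sup_{u\ne0}a^\top u/\mathbb E|X_{i,:}u|$. By Jensen's inequality, differencing preserves Condition 1 and increases $\kappa$ and $\|a\|_*$ by a factor of at most $\sqrt2$.

For comparison, the covariate condition of Wang et al. (2021) implies bounded kurtosis:

$$
\mathbb E(X_{i,:}u)^4\le K(u^\top\Sigma u)^2\quad\text{for all }u. \tag{6}
$$

Put $\nu=(a^\top\Sigma^{-1}a)^{1/2}$. Under (6) and $\max_v\Sigma_{vv}\le1$, Hölder's inequality shows that we may take $\kappa=\sqrt{K/\lambda_{\min}}$, and that

$$
\|a\|_*\le\sqrt K\,\nu\le\sqrt K\min\big\{|a^\top\Sigma^{-1}|_1,\ |a|_2/\sqrt{\lambda_{\min}}\big\}. \tag{7}
$$

The design enters our bounds through

$$
\hat\kappa=\max\{1,\max_v1/\theta_v^0\},\qquad D=\sum_{v\in S}\omega_v,\qquad \rho=\lambda\hat\kappa D,\qquad \delta=\frac{1296\,L\hat\kappa D\ell}{\eta\sqrt{n_0}}.
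$$

Also put $\sigma_0=|\varepsilon^{(0)}|_2/\sqrt{n_0}$ and $H=\|h\|_\omega$. The first two lemmas control the weights and the pilot estimate.

**Lemma 1.** Under Condition 1, with probability at least $1-(np)^{-2}$, we have $\hat\kappa\le\kappa$ and $\theta_j\ge1/\|A_{:,j}\|_*$ for every $j$. Moreover, $\mathbb ED^2\le3s^2$. If $\max_v\mathbb EX_{iv}^4\le K$, then $P(D>2s)\le2K/n_0$.

**Lemma 2.** Under Condition 2, there is an event $\mathcal E$, determined by $(X,\varepsilon^{(0)})$, with $P(\mathcal E\mid X)\ge1-(np)^{-2}$. On $\mathcal E$, if $\rho\le1/64$, then

$$
H\le16\rho\hat\sigma\qquad\text{and}\qquad\tfrac45\sigma_0\le\hat\sigma\le2\sigma_0.
$$

In particular, $\delta=O_p(r_n)$ when $\kappa$ and the tuning constants are fixed. The next lemma shows that a perturbation of relative size $\delta$ changes the level only by order $\delta^2$.

**Lemma 3.** Let $Q$ be uniform on a finite group of matrices. Suppose that $G\varepsilon\overset d=\varepsilon$ for every $G$ in the group and that $-\varepsilon\overset d=\varepsilon$. Let $Z$ be a linear map into $\mathbb R^q$. Let $\tau>0$, $B$ and $\Delta(\cdot)$ be nonrandom, with

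$$
|B|_\infty\le\delta\tau,\qquad Q(|\Delta(G)|_\infty>\delta\tau)\le\zeta,\qquad \delta\le1.
$$

Define $\pi$ by (4), with $T=Z(\varepsilon)+B$ and $\hat t(G)=Z(G\varepsilon)+\Delta(G)$. Then for all $\alpha\in(0,1)$,

$$
|P(\pi\le\alpha)-\alpha|\le26\alpha\delta^2+27\zeta.
$$

We can now state the improvement of (1).

**Theorem 1 (Wasserstein distance).** Let $q=1$ and assume Conditions 1 and 2.

(a) Let $x\ge1$ satisfy $x\kappa s\sqrt{\ell/n_0}\le1/576$. With probability at least $1-2(np)^{-2}-3/x^2$,

$$
d_1(F_t,F_{\hat t})\le \frac{CxL}{\sqrt\gamma}\,\kappa\,\|a\|_*\,\sigma_0\,r_n.
$$

If $\max_v\mathbb EX_{iv}^4\le K$ and $x=2$, the term $3/x^2$ may be replaced by $2K/n_0$.

(b) Let $\bar\sigma^2=\max_i\mathbb E[(\varepsilon^{(1)}_i)^2\mid X,\varepsilon^{(0)}]$. On $\mathcal E\cap\{\delta\le1\}$,

$$
\mathbb E\big[d_1(\bar F_t,\bar F_{\hat t})\mid X,\varepsilon^{(0)}\big]\le 15\,\eta\,(\sigma_0+\bar\sigma)\,\delta^2/\theta.
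$$

Hence $d_1(\bar F_t,\bar F_{\hat t})=O_p(\|a\|_*r_n^2)$ if $r_n\to0$, $\sigma_0+\bar\sigma=O_p(1)$, and $\kappa,\gamma,\eta,L$ are fixed.

For independent errors with bounded fourth moments, $\sigma_0$ is bounded with probability $1-O(1/n)$. By (7), part (a) then gives (1) under (6), with $\lambda_{\min}^{-1}(1+|a^\top\Sigma^{-1}|_1)$ replaced by $\lambda_{\min}^{-1/2}\nu$.

Part (a) also gives the rate $O_p(r_n)$ for any cluster exchangeable errors with bounded second moments. The corresponding Theorem 2 of Wang et al. (2021) needs many independent clusters of equal size, and its rate involves an index of within-cluster dependence.

**Theorem 2 (Size).** Assume $H_0$ and Condition 2. For every design with $\delta\le1$ and every $\alpha\in(0,1)$,

$$
|P(\pi\le\alpha\mid X)-\alpha|\le26\alpha\delta^2+28(np)^{-2}. \tag{8}
$$

If Condition 1 also holds, then

$$
\sup_{\alpha}|P(\pi\le\alpha)-\alpha|\le\frac{CL^2\kappa^2}{\gamma\eta^2}\cdot\frac{s^2\log^2(np)}{n}. \tag{9}
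$$

The errors may be Cauchy, discrete or dependent. The main term of (8) is proportional to $\alpha$, so the bound remains informative at levels as small as $1/(np)$.

**Remark 1.** Suppose $\pi$ is replaced by the usual Monte Carlo $p$-value from $R$ independent draws of $(G,\xi')$. At level $\alpha=k/(R+1)$ the rejection probability is $P(\pi\le V)$, where $V\sim\mathrm{Beta}(k,R+1-k)$ is independent of $\pi$. Since $\mathbb EV=\alpha$, both (8) and (9) hold at these levels for every $R$.

We next consider length and power. From now on $\alpha$ is fixed, and $z_\alpha$ satisfies $P(|N|>z_\alpha)=\alpha$.

**Theorem 3 (Length and power).** Assume Conditions 1 and 2, with $\kappa$ bounded and $r_n\to0$.

(a) Suppose $\max_i\mathbb E\varepsilon_i^2$ is bounded. Fix $\gamma$ and $L$, and take $\eta=\log^{-1/2}(4q/\alpha)$. The half-widths in (5) are $O_p\big(\|A_{:,j}\|_*\sqrt{\log(2q)/n}\big)$, simultaneously in $j$.

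(b) Let $q=1$ and assume (6) with $K$ bounded. Let the errors be i.i.d. and independent of $X$, with a fixed symmetric law of variance $\sigma^2\in(0,\infty)$. Let $\gamma,\eta,1/L\to0$ slowly enough that $Lr_n/(\eta\sqrt\gamma)\to0$. If $a^\top\beta=a_0+t\sigma\nu/\sqrt n$ with $t\neq0$ fixed, then

$$
\liminf_nP(\pi\le\alpha)\ge P(|N+t|>z_\alpha).
$$

With the choice in (a), the bound (9) is $O(r_n^2\log(2q))$. The limit in (b) is the power of the $z$-test with the debiased Lasso variance $\sigma^2a^\top\Sigma^{-1}a$.

Differencing halves the sample. For skewed errors this loss can be avoided by the following *full permutation version*. Form the pilot sample from the $n_0\le n/4$ differences of the first $2n_0$ rows, and leave the other $n_1=n-2n_0$ rows unchanged. Add the constraint $\sum_iw_i=0$ to (2) for $k=1$, and let $Q$ be uniform on all $n_1\times n_1$ permutation matrices.

**Theorem 4 (All permutations).** Let $q=1$ and assume Condition 1. Let the errors be i.i.d. and independent of $X$, with a fixed law that has positive variance and a finite third absolute moment. Then the full permutation version satisfies (9) under $H_0$, with $C$ depending on that law. It also satisfies Theorem 3(b) without symmetry of the errors.

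Finally we turn to lower bounds. Let $\mathcal P_n$ consist of the models with $|\beta|_0\le s$, i.i.d. $N(0,\Sigma)$ rows, and i.i.d. $N(0,\sigma^2)$ errors independent of $X$. Here $\Sigma$ has unit diagonal, and $\sigma^2$ and the eigenvalues of $\Sigma$ lie in $[1/2,2]$. These models satisfy Condition 1 with $\kappa=2$. Let $P_t$ be the model with $\Sigma=I$, $\sigma=1$ and $\beta=te_1/\sqrt n$.

**Theorem 5 (Optimality).** Let $a=e_1$, $p\ge n^3$ and $r_n\to0$.

(a) Take any estimator $\hat\beta$ and any weights $w=w(X)\in\mathbb R^n$. Form $F_t$ and $F_{\hat t}$ as in Section 2.3, using all $n$ rows, sign flips and $\theta=1$. For every fixed $K$,

$$
\liminf_n\sup_{P\in\mathcal P_n}P\big(d_1(F_t,F_{\hat t})>r_n/128\ \text{ or }\ |w|_2>K\sqrt n\big)\ge\tfrac12.
$$

(b) Let $\epsilon_0=z_\alpha\Phi'(z_\alpha)/4$, where $\Phi$ is the standard normal distribution function. Suppose the possibly randomized tests $\phi_n$ satisfy

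$$
\liminf_n\tfrac12(\mathbb E_{P_1}\phi_n+\mathbb E_{P_{-1}}\phi_n)\ge P(|N+1|>z_\alpha)-\epsilon_0. \tag{10}
$$

Then

$$
\liminf_n\ r_n^{-2}\sup_{P\in\mathcal P_n:\,\beta_1=0}|\mathbb E_P\phi_n-\alpha|\ge\epsilon_0/1024.
$$

(c) For some fixed $\gamma,\eta,L$, the test $\mathbb I\{\pi\le\alpha\}$ of $\beta_1=0$ satisfies (10). By (9), it attains the rate in (b).

## 4. Discussion

Invariance of the errors is enough for residual randomization to have size error $O(r_n^2)$. Error moments enter our size and power results only when we ask for short intervals or use all permutations.

The results concern a modified procedure, and we do not claim them for the algorithm of Wang et al. (2021). Our procedure splits the sample and adds external noise. Its efficiency loss can be made to vanish, at the cost of an arbitrarily slowly growing factor in (9). Unlike Voltarelli & Oliveira (2026), we do not cover errors that merely have conditional mean zero. Our constants are large, and we report no simulations.

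Two questions remain. Bounded scores might give intervals of length $n^{-1/2}$ under infinite variance while retaining (9). It is also open whether the lower bounds extend to $p<n^3$.

## Supplement: Proofs

### Lemma 1

The set $\{\mathbb E[X_{i,:}^\top\psi(X_{i,:})]:|\psi|\le1\}$ is convex and compact, being a continuous linear image of a weakly compact convex subset of $L^2$. Its support function is $\mathbb E|X_{i,:}u|$, which is at least $a^\top u/\|a\|_*$. Hence some $\psi$ with $|\psi|\le1$ satisfies $\mathbb E[X_{i,:}^\top\psi(X_{i,:})]=a/\|a\|_*$.

We claim that for any fixed $\psi$ with $|\psi|\le L$, with probability at least $1-2p(np)^{-4}$,

$$
\Big|\frac1{n_k}\sum_iX^{(k)}_{iv}\psi(X^{(k)}_{i,:})-\mathbb E[X_{iv}\psi(X_{i,:})]\Big|\le9L\omega_v\sqrt{\frac\ell{n_k}}\quad\text{for all }v. \tag{11}
$$

The argument follows Bercu & Touati (2008) and de la Peña et al. (2004). Fix $v$ and let $U_i$ be the centered summands. Put $M=\sum_iU_i$, $V=\sum_i(U_i^2+\mathbb EU_i^2)$ and $y=2n_kL^2\ge\mathbb EV$.

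The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\mathbb Ee^{uM-u^2V/2}\le1$ for all real $u$. Averaging over $u\sim N(0,1/y)$ yields

$$
\mathbb E\Big[(1+V/y)^{-1/2}\exp\frac{M^2}{2(V+y)}\Big]\le1.
$$

By Cauchy–Schwarz, $\mathbb E\exp\{M^2/(4(V+y))\}\le2$. Therefore $P(M^2>16\ell(V+y))\le2(np)^{-4}$. Since $U_i^2\le2L^2((X^{(k)}_{iv})^2+1)$, we have $V+y\le5n_kL^2\omega_v^2$. A union bound over $v$ proves (11).

For the function $\psi$ of the first paragraph, (11) shows that $w_i=\psi(X^{(k)}_{i,:})$ and $\theta=1/\|a\|_*$ are feasible in (2). Apply this to the $p+q\le2p$ contrasts, and note that $\|e_v\|_*\le\kappa$. The total failure probability is at most $4p^2(np)^{-4}\le(np)^{-2}$.

Finally, $D^2/s^2\le s^{-1}\sum_{v\in S}\omega_v^2$. The right side has mean at most 3. Under the fourth moment bound its variance is at most $2K/n_0$, and Chebyshev's inequality applies. ∎

### Lemma 2

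Let $\mathcal E$ be the event that $(\beta,\sigma_0)$ is feasible in (3). Given $X$ and the magnitudes of the errors, the signs of the nonzero errors are independent and uniform. Since $|w_v^0|_\infty\le1$, Hoeffding's inequality gives $P(\mathcal E^c\mid X)\le2pe^{-81\ell/2}\le(np)^{-2}$.

Work on $\mathcal E$. The second constraint of (3) gives $\sigma_0\le\hat\sigma+H$. Optimality gives

$$
H-2\|h_S\|_\omega\le\|\hat\beta\|_\omega-\|\beta\|_\omega\le(\sigma_0-\hat\sigma)/2\le H/2.
$$

Thus $H\le4\|h_S\|_\omega\le4D|h|_\infty$. The middle inequality also gives $\hat\sigma\le\sigma_0+2H$.

By (2) and the first constraint of (3),

$$
\theta_v^0|h_v|\le|w_v^{0\top}X^{(0)}h|/n_0+\lambda H\le\lambda(\sigma_0+\hat\sigma+H)\le2\lambda(\hat\sigma+H).
$$

Hence $H\le8\rho(\hat\sigma+H)$. For $\rho\le1/64$ this gives $H\le16\rho\hat\sigma\le\hat\sigma/4$. The two bounds on $\hat\sigma$ follow. ∎

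### Lemma 3

Rescale so that $\tau=1$. We use $0<\Lambda'\le\Lambda$ and $|\Lambda''|\le\Lambda'$.

First suppose $|\Delta(G)|_\infty\le\delta$ for every $G$. For $u\in[-1,1]$ put

$$
m_G(u)=m(Z(G\varepsilon)+u\Delta(G)),\qquad m_*(u)=m(Z(\varepsilon)+uB).
$$

The first two derivatives of each of these functions are the mean and variance of a distribution on $[-\delta,\delta]$. They are therefore bounded by $\delta$ and $\delta^2$.

Let $c(u)$ be the unique solution of $\mathbb E_Q\Lambda(m_G(u)-c(u))=\alpha$. It is smooth by the implicit function theorem. With $\Lambda'$ and $\Lambda''$ evaluated at $m_G-c$,

$$
c'=\frac{\mathbb E_Q[\Lambda'm_G']}{\mathbb E_Q\Lambda'},\qquad c''=\frac{\mathbb E_Q[\Lambda'm_G''+\Lambda''(m_G'-c')^2]}{\mathbb E_Q\Lambda'}. \tag{12}
$$

Thus $c'$ is a weighted mean of $m_G'$, and the corresponding weighted variance is at most $\delta^2$. It follows that $|c'|\le\delta$ and $|c''|\le2\delta^2$.

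Put $\phi(u)=\Lambda(m_*(u)-c(u))$. Then $P(\pi\le\alpha\mid\varepsilon)=\phi(1)$. The first two derivatives of $m_*-c$ are bounded by $2\delta$ and $3\delta^2$, and $\log\Lambda$ is 1-Lipschitz. Therefore

$$
|\phi''(u)|\le7\delta^2\phi(u)\le7e^2\delta^2\phi(0).
$$

Replacing $\varepsilon$ by $G\varepsilon$ does not change $c(0)$. Invariance therefore gives

$$
\mathbb E\phi(0)=\mathbb E\,\mathbb E_Q\Lambda(m_G(0)-c(0))=\alpha.
$$

By Taylor's theorem,

$$
|P(\pi\le\alpha)-\alpha|\le26\alpha\delta^2+|\mathbb E\phi'(0)|. \tag{13}
$$

So far we have not used $-\varepsilon\overset d=\varepsilon$. Since $m$ is even, replacing $\varepsilon$ by $-\varepsilon$ changes $\phi(u)$ into $\phi(-u)$. Hence $\mathbb E\phi'(0)=0$.

In general, replace $\Delta$ by $\tilde\Delta=\Delta\,\mathbb I\{|\Delta|_\infty\le\delta\}$. This changes $\pi$ by at most $\zeta$. Applying the bound just proved at levels $\alpha\pm\zeta$ adds at most $27\zeta$; levels outside $(0,1)$ are trivial. ∎

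### Theorems 1 and 2

By (2), $|B|_\infty\le9L\sqrt\ell H$. Under $Q$, each $\Delta_j$ is a Rademacher sum of variance at most $L^2H^2$. Hoeffding's inequality gives

$$
Q(|\Delta|_\infty>9L\sqrt\ell H)\le2qe^{-81\ell/2}\le(np)^{-2}. \tag{14}
$$

Also, $\eta\delta=144L\sqrt\ell\rho$, so $\delta\le1$ implies $\rho\le1/64$. By Lemma 2,

$$
9L\sqrt\ell H\le\delta\tau\quad\text{on }\mathcal E\cap\{\delta\le1\}. \tag{15}
$$

*Theorem 1(a).* Coupling the two distributions through the same $G$ gives

$$
\theta\,d_1(F_t,F_{\hat t})\le|B|+\mathbb E_Q|\Delta|\le10L\sqrt\ell H.
$$

Intersect $\mathcal E$, the event of Lemma 1, and $\{D\le xs\}$. By Lemmas 1 and 2 and Markov's inequality, the intersection has the stated probability. On it, $1/\theta\le\|a\|_*$, $\rho\le9x\kappa s\sqrt{\ell/n_0}\le1/64$, and $H\le32\rho\sigma_0$. The claim follows.

*Theorem 1(b).* If $\hat\sigma=0$, then $h=0$ and the distance vanishes. Otherwise, measure all statistics in units of $\tau$. Define

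$$
f_c(x)=\Lambda'(m(x)-c),\qquad g_c(x)=f_c(x)m'(x). \tag{16}
$$

Then $g_c$ is odd, $|g_c|\le f_c\le1/4$, $|f_c'|\le f_c$, $|g_c'|\le2f_c$, and $\int f_c(x)\,dc=1$.

Write $Z_G=Z(G\varepsilon^{(1)})=\sum_iG_{ii}x_i$ and $\Delta=\sum_iG_{ii}y_i$. The distance $d_1$ is the $L^1$ distance between survival functions. Expand both survival functions about $Z_G$, and use $\mathbb E_Qg_c(Z_G)=0$. This gives

$$
\frac\theta\tau\,d_1(\bar F_t,\bar F_{\hat t})\le B^2+\mathbb E_Q\Delta^2+\int\Big|\sum_iy_ib_i(c)\Big|\,dc,
$$

where

$$
b_i(c)=\mathbb E_Q[G_{ii}g_c(Z_G)]=\tfrac12\mathbb E_Q\big[G_{ii}\{g_c(Z_G)-g_c(Z_G-2G_{ii}x_i)\}\big].
$$

If $|x_i|\le1$, the second expression is at most $2e^2|x_i|\,\mathbb E_Qf_c(Z_G)$ in absolute value. If $|x_i|>1$, use $|g_c|\le f_c$ in the first. In both cases $|b_i(c)|\le15|x_i|\,\mathbb E_Qf_c(Z_G)$.

Now condition also on the magnitudes of $\varepsilon^{(1)}$. Then $\mathbb E_Qf_c(Z_G)$ is fixed, and $b_i(c)$ is a fixed number times the sign of $\varepsilon_i^{(1)}$. These signs are independent, so the integral has conditional mean at most $15(\sum_ix_i^2y_i^2)^{1/2}$.

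By (15), $B^2\le\delta^2$ and $\sum_iy_i^2\le\delta^2$. Also, $\mathbb E[x_i^2\mid X,\varepsilon^{(0)}]\le L^2\bar\sigma^2/(n_1\tau^2)$. Consequently,

$$
\theta\,\mathbb E[d_1(\bar F_t,\bar F_{\hat t})\mid X,\varepsilon^{(0)}]\le2\tau\delta^2+15\delta L\bar\sigma/\sqrt{n_1}.
$$

To conclude, use $\tau\le2\eta\sigma_0$ and $L/\sqrt{n_1}\le\eta\delta$. The $O_p$ statement follows from Lemmas 1 and 2.

*Theorem 2.* Condition on $(X,\varepsilon^{(0)})$. Then $W,B,\Delta,\tau$ are fixed, and $\varepsilon^{(1)}$ remains sign symmetric. On $\mathcal E$, (14) and (15) let us apply Lemma 3 with $\zeta=(np)^{-2}$. Adding $P(\mathcal E^c\mid X)$ proves (8).

When $\delta>1$, the conditional size error is trivially at most $\delta^2$. The unconditional error is therefore at most

$$
26\,\mathbb E[\delta^2\mathbb I\{\hat\kappa\le\kappa\}]+29(np)^{-2}.
$$

Since $\mathbb ED^2\le3s^2$, this proves (9). ∎

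### Theorem 3

(a) Put $\hat\sigma_1=|\hat\varepsilon|_2/\sqrt{n_1}\le|\varepsilon^{(1)}|_2/\sqrt{n_1}+H$. Hoeffding's inequality and $P(\xi>x)\le e^{-x}$ give

$$
\hat c\le L\hat\sigma_1\sqrt{2\log(4q/\alpha)}+\tau\log(4q/\alpha).
$$

Since $\rho=o_p(1)$, Lemma 2 shows that $\hat\sigma_1$ and $\tau/\eta$ are $O_p(1)$. Now use the bound on $\theta_j$ in Lemma 1.

(b) We first show that

$$
\theta\nu\ge1-o_p(1). \tag{17}
$$

Let $\tilde X=\Sigma^{-1/2}X_{i,:}^\top$, and consider the compact convex set

$$
\{\mathbb E[\tilde X\psi]:|\psi|\le L,\ \mathbb E\psi^2\le1\}.
$$

For a unit vector $u$, take $\psi=u^\top\tilde X\,\mathbb I\{|u^\top\tilde X|\le L\}$. By (6), the support function at $u$ is at least $1-K/L^2$. The set therefore contains the centered ball of that radius, and some such $\psi$ satisfies

$$
\mathbb E[X_{i,:}^\top\psi]=(1-K/L^2)a/\nu.
$$

Its sample values $w_i=\psi(X^{(1)}_{i,:})$ satisfy (11) with probability tending to one. By Chebyshev's inequality, $|w|_2^2/n_1\le1+O_p(L/\sqrt n)$. Dividing $w$ and $(1-K/L^2)/\nu$ by $\max(1,|w|_2/\sqrt{n_1})$ gives a feasible point of (2). This proves (17).

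Now let $(\theta,w)$ be the optimizer, and put $\upsilon^2=|w|_2^2/n_1\le1$. We have

$$
T=Z(\varepsilon^{(1)})+B+\sigma t',\qquad t'=t\theta\nu\sqrt{n_1/n}.
$$

By Lemma 1, (17) and a subsequence argument, it suffices to treat deterministic sequences of designs along which $\delta\to0$, $\upsilon\to\upsilon_\infty\in[0,1]$ and $|t'|\to t_\infty\in[|t|,\infty]$. Along such a sequence, Lemma 2 and (15) show that $\tau$, $B$ and $\mathbb E_Q\Delta^2$ tend to zero in probability.

Since $\max_iw_i^2/n_1\to0$, Lindeberg's theorem gives $Z(\varepsilon^{(1)})\Rightarrow\sigma\upsilon_\infty N$. The weighted law of large numbers and Lindeberg's condition give, in probability,

$$
\sum_iw_i^2\varepsilon_i^2/n_1\to\sigma^2\upsilon_\infty^2,\qquad\max_iw_i^2\varepsilon_i^2/n_1\to0.
$$

Hence the $Q$-law of $Z(G\varepsilon^{(1)})$ has the same limit, and $\hat c\to\sigma\upsilon_\infty z_\alpha$ in probability. The power tends to

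$$
P(|\upsilon_\infty N+t_\infty|>\upsilon_\infty z_\alpha)\ge P(|N+t|>z_\alpha).\qquad∎
$$

### Theorem 4

The pilot errors are sign symmetric. Thus Lemma 2 and (15) still hold, as do the bounds on $\hat\kappa$ and $D$ in Lemma 1, with $\sqrt2\kappa$ in place of $\kappa$.

Write $\Delta(G)=w^\top Gy$, where $y=-X^{(1)}h/\sqrt{n_1}$ and $|y|_2\le H$. Since $w$ is centered, we may center $y$. For every centered $x$ and unit vector $u$,

$$
\mathbb E_Q(u^\top G^\top x)^2\le|x|_2^2/(n_1-1). \tag{18}
$$

In particular, $\mathbb E_Q\Delta^2\le2H^2$.

Reveal the weights matched to the $y_i$ in order of decreasing $|y_i|$. By a transposition coupling, the corresponding martingale increment ranges over an interval of length at most $4L|y_i|$. The Azuma–Hoeffding inequality gives $Q(|\Delta|>x)\le2e^{-x^2/(8L^2H^2)}$. Thus the probability in (14) is still at most $(np)^{-2}$.

We use Theorem 6.1 of Goldstein (2007). It states that if a $k\times k$ array $(a_{ij})$, $k\ge3$, has zero row and column sums, and $\sum_ia_{i\varpi(i)}$ has variance $\varsigma^2>0$ for a uniform permutation $\varpi$, then its $d_1$ distance from $N(0,\varsigma^2)$ is at most $C\sum_{ij}|a_{ij}|^3/(k\varsigma^2)$.

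Let $e$ be $\varepsilon^{(1)}$ minus its sample mean. Taking $a_{ij}=w_ie_j/\sqrt{n_1}$ gives

$$
d_1\big(Z(Ge),N(0,\varsigma^2)\big)\le\chi:=\frac{CL|e|_3^3}{\sqrt{n_1}\,|e|_2^2},\qquad \varsigma^2=\frac{|w|_2^2|e|_2^2}{n_1(n_1-1)}. \tag{19}
$$

The bound is trivial if $w=0$.

*Size.* Condition on $X$, the pilot errors, and the unordered values of $\varepsilon^{(1)}$. Work on $\mathcal E\cap\{\delta\le1\}$, in units of $\tau$. We apply (13) to $\tilde\Delta$, at an arbitrary level. The conditioning fixes $c=c(0)$.

Fix an ordering of $e$, and write $f(G)=f_c(Z(Ge))$ and $g(G)=g_c(Z(Ge))$, using (16). Let $G_0,G_1$ be independent with law $Q$. By (12),

$$
\mathbb E\phi'(0)=B\,\mathbb E_Qg-\frac{\mathbb E[f(G_0)g(G_1)\tilde\Delta(G_1G_0^\top)]}{\mathbb E_Qf}.
$$

The function $g_c$ is odd and 1-Lipschitz. By (19), the first term is at most $\delta\chi/\tau$ in absolute value.

In the second term, replacing $\tilde\Delta$ by $\Delta$ costs at most $\mathbb E_Q|\Delta-\tilde\Delta|\le\delta/(np)$. The numerator then becomes

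$$
\big\langle\mathbb E_Q[g(G)G^\top w],\ \mathbb E_Q[f(G)G^\top y]\big\rangle.
$$

By Cauchy–Schwarz, (18) and $|g|\le f\le1/4$, its absolute value is at most

$$
\frac{\mathbb E_Qf^2\,|w|_2|y|_2}{n_1-1}\le\frac{\delta\,\mathbb E_Qf}{\sqrt{n_1}}.
$$

Undo the truncation as in Lemma 3. Since $\delta\ge L/(\eta\sqrt{n_0})$, the conditional size error is at most $C(\delta^2+\delta\chi/\tau)$.

For some $c_0>0$ depending on the error law, $\sigma_0\ge c_0$ and $|e|_2^2\ge c_0n_1$ hold outside an event of probability $C/n_0$. To see this, bound both sums of squares below by sums of truncated squared pair differences, and use Chebyshev's inequality. When these bounds hold, $\tau\ge4c_0\eta/5$.

Since $\mathbb E|e|_3^3\le Cn_1$, the size error given $X$ is at most

$$
C\Big(\delta^2+\frac{\delta L}{\eta\sqrt{n_1}}+\frac1{n_0}\Big)\le C\delta^2.
$$

Averaging over $X$ as in Theorem 2 proves (9).

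*Power.* Construct $\psi$ as in the proof of (17) with $L/4$ in place of $L$, and subtract its expectation. Then $|\psi|\le L/2$, and $\mathbb E[X_{i,:}^\top\psi]$ is unchanged.

By Hoeffding's inequality, the sample mean $\bar\psi$ satisfies $|\bar\psi|\le(9L/2)\sqrt{\ell/n_1}$ with probability tending to one. The mean of column $v$ is at most $\omega_v$ in absolute value. Together with (11) for $L/2$, this shows that $w_i=\psi(X^{(1)}_{i,:})-\bar\psi$ meets the first and last constraints of (2), with $\theta=(1-16K/L^2)/\nu$. Rescaling as before proves (17).

The rest of the proof of Theorem 3(b) applies. The limit of the permutation distribution is supplied by (19), since $\chi=O_p(L/\sqrt n)$. ∎

### Theorem 5

Put $t_n=s\log p/(24\sqrt n)$. Then $t_n\to0$, $t_n\ge r_n/32$ and $s/n=o(t_n^2)$.

**A mixture of null models.** We use a construction of the type in Cai & Guo (2017). Let $t=\pm t_n$ and $b=t/\sqrt n$. Take $s$ disjoint blocks in $\{2,\dots,p\}$, each of size $\lfloor(p-1)/s\rfloor$, which is at least $p/(2s)$ for large $n$. Form $S$ by choosing one index uniformly from each block.

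Under $R_S$, the covariates $X_2,\dots,X_p$ of an observation are independent standard normal, and

$$
V_S=s^{-1/2}\sum_{v\in S}X_v,\qquad X_1=\sqrt{|b|}\,V_S+\sqrt{1-|b|}\,N,\qquad Y=\operatorname{sgn}(b)\sqrt{|b|}\,V_S+\sigma_bN'.
$$

Here $N,N'$ are further independent standard normals, and $\sigma_b^2=1+b^2-|b|$. For large $n$, $R_S$ belongs to $\mathcal P_n$ and has $\beta_1=0$. Let $\bar R_t$ be the mixture of these $n$-sample laws over $S$.

The laws of $(X_1,Y)$ and of $(X_2,\dots,X_p)$ are the same under $R_S$ and $P_t$. Under $P_t$ the two vectors are independent. Under $R_S$ they have one nonzero canonical correlation $\varrho$, between $V_S$ and a standardized linear function $U$ of $(X_1,Y)$ that does not depend on $S$. The covariance of $(X_1,Y)$ has eigenvalues at least $1/2$, so $\varrho^2\le4|b|$.

By Mehler's formula, the likelihood ratio of one observation is $\sum_k\varrho^k\mathsf h_k(U)\mathsf h_k(V_S)$, where $\mathsf h_k$ are the orthonormal Hermite polynomials. For independent $S,S'$ and large $n$, the chi-squared divergence therefore satisfies

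$$
1+\chi^2(\bar R_t\|P_t)=\mathbb E\Big(1-\frac{\varrho^2|S\cap S'|}{s}\Big)^{-n}\le\mathbb E\,p^{|S\cap S'|/3}\le\exp(2s^2p^{-2/3}).
$$

Since $p\ge n^3$, for large $n$ we obtain

$$
\mathrm{TV}(\bar R_t,P_t)\le s/n. \tag{20}
$$

**Part (a).** Take $t=t_n$. Comparing means gives $d_1(F_t,F_{\hat t})\ge|B|$. Put $\upsilon=|w|_2/\sqrt n$ and define the statistic

$$
\Xi=t+w^\top(Y-bX_{:,1})/\sqrt n.
$$

Under $P_t$, we have $\sqrt n\hat\mu=\Xi+B$, and $\Xi\sim N(t,\upsilon^2)$ given $X$. Under $R_S$, we have $\Xi=\Gamma+w^\top\varepsilon/\sqrt n$ for a function $\Gamma$ of $(X,S)$, and $\sqrt n\hat\mu=\Xi-\Gamma+B$.

Define

$$
J(x,y)=\mathbb Ee^{-(x+yN)^2/2}=(1+y^2)^{-1/2}e^{-x^2/(2+2y^2)}.
$$

Apply (20) to the bounded statistics $e^{-(\Xi-t)^2/2}$ and $J(0,\upsilon)$, which have equal means under $P_t$. Since $|J(0,\sigma_b\upsilon)-J(0,\upsilon)|\le Cb$,

$$
\mathbb E_{\bar R_t}[J(0,\sigma_b\upsilon)-J(\Gamma-t,\sigma_b\upsilon)]\le2s/n+Cb=o(t^2).
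$$

The integrand is nonnegative. On the event $\{|\Gamma|\le t/2,\ \upsilon\le K\}$ it is at least $c_Kt^2$ for some $c_K>0$. That event therefore has $\bar R_t$-probability $o(1)$.

Let $\omega=\sup_{P\in\mathcal P_n}P(|B|>t/4\text{ or }\upsilon>K)$. By (20),

$$
\bar R_t(|\sqrt n\hat\mu-\Xi|>t/4)\le\omega+s/n.
$$

Under $\bar R_t$ we have $\Gamma=B-(\sqrt n\hat\mu-\Xi)$. Hence the same event has probability at least $1-2\omega-s/n$. It follows that $\omega\ge1/2-o(1)$, which proves (a).

**Part (b).** Let $E_n$ be the supremum of the size error. It suffices to consider subsequences along which $E_n\to0$. Then $\mathbb E_{P_0}\phi_n\to\alpha$.

Under $P_0$, the variable $U=X_{:,1}^\top Y/|X_{:,1}|_2$ is standard normal and independent of $V=|X_{:,1}|_2^2/n$. The likelihood ratio of $(P_t+P_{-t})/2$ with respect to $P_0$ is

$$
\mathcal L_t=\cosh(t\sqrt VU)\,e^{-t^2V/2}.
$$

By Scheffé's lemma, $\mathcal L_1-e^{-1/2}\cosh U\to0$ in $L^1(P_0)$. With $\phi^*=\mathbb I\{|U|>z_\alpha\}$, assumption (10) therefore gives

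$$
\mathbb E_{P_0}[(\phi^*-\phi_n)(\cosh U-\cosh z_\alpha)]\le e^{1/2}\epsilon_0+o(1).
$$

The integrand is nonnegative, and $|U^2-z_\alpha^2|\le2|\cosh U-\cosh z_\alpha|$. Hence

$$
\mathbb E_{P_0}[(\phi^*-\phi_n)(U^2-z_\alpha^2)]\le4\epsilon_0+o(1).
$$

We have $\mathbb E_{P_0}(\phi^*-\phi_n)\to0$ and $\mathbb E_{P_0}[\phi^*(U^2-1)]=2z_\alpha\Phi'(z_\alpha)=8\epsilon_0$. Consequently,

$$
\mathbb E_{P_0}[\phi_n(U^2-1)]\ge4\epsilon_0-o(1).
$$

The Hermite expansion of $\mathcal L_t$ shows that $\mathcal L_t-1-t^2V(U^2-1)/2$ has squared $L^2$ norm at most $\mathbb E[(t^2V)^4e^{t^2V}]$. This is $O(t^8)$ as $t\to0$, uniformly in $n$. Since $V\to1$ in $L^1$,

$$
\tfrac12(\mathbb E_{P_{t_n}}\phi_n+\mathbb E_{P_{-t_n}}\phi_n)-\mathbb E_{P_0}\phi_n\ge(2\epsilon_0-o(1))\,t_n^2.
$$

By (20), the left side is at most $2E_n+s/n$. Hence $E_n\ge(\epsilon_0-o(1))t_n^2$, which proves (b).

**Part (c).** Suppose that (10) fails for every integer $k\ge2$ when $n_0=\lfloor n/k\rfloor$, $\eta=1/k$ and $L=k$. Choose increasing sample sizes $n(k)$ at which the average power is below the right side of (10), and such that $k^3r_{n(k)}\to0$. Theorem 3(b) applies along this sequence with $t=\pm1$ and gives a contradiction. ∎
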